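\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\mevgame}{\texttt{RST-Game}}
\newcommand{\T}{\mathcal{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}

\title{A Short Proof that Matchmaking of Private Transactions Can Have Exponentially Many Marginal Contributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a blockchain, a \emph{matchmaker} auctions private transactions to searchers and returns the revenue to the creators of those transactions. Rasheed, Desai, Chaurasia and Gujar divide this revenue by the Shapley value of a cooperative game, \mevgame. Their main theorem states that, with $n$ transactions and single-minded searchers, the game can have $\Omega(2^{\sqrt n})$ distinct marginal contributions. We prove a stronger bound in a few lines: a single transaction can have $2^{\lfloor (n-1)/2\rfloor}$ distinct marginal contributions, with at most $n+1$ searchers. The instance consists of disjoint second-price auctions and one large bundle that displaces them all. The proof holds for three readings of the payment rule: the one printed in their paper, the one used in their calculations, and the critical-value rule. Separately, we attain the maximum of $2^{n-1}$ values for one transaction with at most $3(n-1)$ searchers, and we show by a standard reduction that computing the exact Shapley value with single-minded searchers is \#P-hard.
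\end{abstract}

\section{Introduction}
\label{sec:intro}

Whoever chooses and orders the transactions of a block can profit from that choice. This profit is called \emph{Maximal Extractable Value} (MEV), and the agents who look for it are called \emph{searchers}. Searchers are willing to pay for transactions that their rivals cannot see. A \emph{matchmaker} collects such private transactions, sells them in an auction, and passes the proceeds to the \emph{transaction creators}. Since a searcher may need several transactions together, it is not obvious how much of the revenue is due to each creator.

Rasheed, Desai, Chaurasia and Gujar~\cite{rasheed} answer this with \mevgame, in which a set of transactions is worth the revenue it would raise if auctioned alone. Creators are paid according to their Shapley values, which are averages of marginal contributions. One way to compute such an average quickly is to group equal terms. The main theorem of~\cite{rasheed}, Theorem~2 there, is an obstacle to this method: with $n$ transactions and $m$ \emph{single-minded} searchers, there can be $\Omega(2^{\sqrt n})$ distinct marginal contributions. In terms of the searchers, their bound is $\Omega(2^{m/2})$.

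Their proof arranges the transactions in a $\sqrt n\times\sqrt n$ matrix, with one family of bundles along the rows and another along the cyclic diagonals. The bids are interleaved powers of three. A sequence of seven claims identifies suitable coalitions and follows the payments as the winners change from one family to the other. An induction on signed ternary expansions then separates the resulting values.

In this paper, we keep their idea of geometrically growing bids and replace the rest. A marginal contribution is a difference of two revenues, so it suffices to let one revenue vary and hold the other fixed. The varying revenue comes from disjoint second-price auctions with prices $2,4,8,\dots$. The fixed revenue comes from one large bundle, which the added transaction completes and which displaces all of those auctions.

\medskip
\noindent\textbf{Contributions.} All our results concern single-minded searchers in the greedy auction, and each of the three payment rules in Section~\ref{ssec:auction} is covered. (i) We give a short proof of the main theorem of~\cite{rasheed}, which keeps the bound $\Omega(2^{m/2})$ and raises $\Omega(2^{\sqrt n})$ to $\Omega(2^{n/2})$ (Theorem~\ref{thm:main}). (ii) We show that all $2^{n-1}$ marginal contributions of one transaction can be distinct, with at most $3(n-1)$ searchers (Theorem~\ref{thm:sharp}). (iii) Since such counts do not by themselves bound running time, we also show that exact Shapley value computation is \#P-hard and, assuming the Exponential Time Hypothesis, has no deterministic $2^{o(n+m)}$-time algorithm (Theorem~\ref{thm:hard}). The proof of (i) uses neither (ii) nor (iii).

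\section{Related Work}
\label{sec:related}

\textbf{MEV Redistribution.} The closest work is~\cite{rasheed}, to which the model and the theorem are due. We know of no other proof of that theorem. Mazorra and Della Penna~\cite{mazorra} study Shapley value rebates for MEV and show that false identities can manipulate them. Seoev et al.~\cite{seoev} use the Shapley value to attribute arbitrage profit to earlier transactions, and Sarenche and Liu~\cite{sarenche} use it to share rewards among searchers.

\medskip
\noindent\textbf{Combinatorial Auctions.} The greedy mechanism for single-minded bidders is due to Lehmann, O'Callaghan and Shoham~\cite{los}; see also~\cite{blumrosen}. Setting one large bundle against several disjoint small ones is a familiar device. It appears, for instance, in the examples on revenue monotonicity discussed by Rastegari, Condon and Leyton-Brown~\cite{rastegari}.

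\medskip
\noindent\textbf{Complexity of the Shapley Value.} Deng and Papadimitriou~\cite{deng} compute the Shapley value of weighted graph games, one of which arises in Theorem~\ref{thm:sharp}. The method behind Theorem~\ref{thm:hard} is standard: add a varying number of players and solve a linear system. Aziz and de Keijzer~\cite{aziz} apply it to matching games. Livshits et al.~\cite{livshits} apply it to database queries, reducing from counting independent sets as we do.

\section{Preliminaries}
\label{sec:prelims}

\subsection{Searcher-Matchmaker Auctions}
\label{ssec:auction}

There is a set $\T$ of $n$ transactions, and there are $m$ searchers. Each searcher $s$ is single-minded: it bids $b_s>0$ for one nonempty bundle $B_s\subseteq\T$. Two searchers \emph{conflict} if their bundles intersect. We write $[k]=\{1,\dots,k\}$.

\medskip
\noindent\textbf{Allocation.} The matchmaker runs the greedy auction, called ICA-SM in~\cite{rasheed}. It ranks the searchers by decreasing \emph{score} $\sigma_s=b_s/\sqrt{|B_s|}$, breaking ties in a fixed order. Going down the ranking, it makes a searcher a winner unless that searcher conflicts with an earlier winner.

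\medskip
\noindent\textbf{Payments.} Losers pay nothing. A winner $s$ pays $\sigma_{s'}\sqrt{|B_s|}$, where $s'$ is the first searcher below $s$ that conflicts with $s$ and is \emph{eligible}. If there is no such searcher, $s$ pays nothing. Eligibility has three readings.
\begin{itemize}
\item[(P1)] No searcher above $s'$, other than $s$, conflicts with $s'$. This is the rule printed in~\cite[Algorithm~1]{rasheed}.
\item[(P2)] No \emph{winner} above $s'$, other than $s$, conflicts with $s'$. This is the critical-value rule of~\cite{los}.
\item[(P3)] Every searcher is eligible. This gives the payments in the worked example and in the proof of Theorem~2 of~\cite{rasheed}.
\end{itemize}
The rules differ in general (see Appendix~\ref{app:rules}). Our main proof meets only the following case, a second-price auction, in which they agree.

\begin{observation}
\label{obs:spa}
Suppose that $s$ and $s'$ bid for the same bundle, $s$ ranks above $s'$, and no other searcher above $s'$ conflicts with them. Then $s$ wins and pays $b_{s'}$.
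\end{observation}

Indeed, nobody blocks $s$, and $s'$ is the first conflicting searcher below $s$ and is eligible under every rule.

\subsection{Characteristic Form Games and Shapley Value}

A \emph{characteristic form game} on $\T$ is a function $\nu:2^{\T}\to\mathbb{R}$ with $\nu(\emptyset)=0$. The \emph{marginal contribution} of $t$ to a coalition $T\subseteq\T\setminus\{t\}$ is $\nu(T\cup\{t\})-\nu(T)$. The \emph{Shapley value}~\cite{shapley} of $t$ is
\begin{equation}
\label{eq:shapley}
\varphi_t(\nu)=\sum_{T\subseteq\T\setminus\{t\}}\frac{|T|!\,(n-|T|-1)!}{n!}\,\bigl(\nu(T\cup\{t\})-\nu(T)\bigr).
\end{equation}

\section{Our Approach}
\label{sec:approach}

\subsection{\mevgame}

\begin{definition}[\mevgame~\cite{rasheed}]
A searcher $s$ is \emph{present} in $T\subseteq\T$ if $B_s\subseteq T$. In \mevgame, $\nu(T)$ is the sum of the payments when the greedy auction is run among the searchers present in $T$.
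\end{definition}

For example, take five transactions $z,x_1,x_2,y_1,y_2$ and six searchers. Two bid $3$ and $2$ for $\{x_1,y_1\}$, two bid $5$ and $4$ for $\{x_2,y_2\}$, and two bid $41$ and $40$ for $\{z,x_1,x_2\}$. The four coalitions that contain $x_1$ and $x_2$ but not $z$ are worth $0$, $2$, $4$ and $6$. After $z$ joins, each is worth $40$. So $z$ has the marginal contributions $40$, $38$, $36$ and $34$. The general proof is the same.

\subsection{Marginal Contributions in \mevgame\ for Single-Minded Searchers}

\begin{theorem}
\label{thm:main}
Let $k\ge1$ and $n\ge 2k+1$. There is an instance of \mevgame\ with $n$ transactions and $m=2k+2$ single-minded searchers in which, under each of (P1)--(P3), one transaction has at least $2^k$ distinct marginal contributions.
\end{theorem}

\begin{proof}
Choose distinct transactions $z,x_1,\dots,x_k,y_1,\dots,y_k$, and put $H=n2^{k+1}$.
\begin{itemize}
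\item For each $i\in[k]$, two searchers bid $2^i+1$ and $2^i$ for $B_i=\{x_i,y_i\}$.
\item Two more searchers bid $H+1$ and $H$ for $B_0=\T\setminus\{y_1,\dots,y_k\}$. Their scores are at least $2^{k+1}$, so they rank first and second.
\end{itemize}
For $I\subseteq[k]$, let $T_I=(B_0\setminus\{z\})\cup\{y_i:i\in I\}$.

The bundles contained in $T_I$ are the $B_i$ with $i\in I$. They are disjoint, so by Observation~\ref{obs:spa} each $B_i$ is sold for $2^i$. The coalition $T_I\cup\{z\}$ also contains $B_0$, which by the same observation is sold for $H$. Nothing else is then sold, because $B_0$ meets every $B_i$. Hence
\[
\nu(T_I\cup\{z\})-\nu(T_I)=H-\sum_{i\in I}2^i .
\]
These $2^k$ numbers are distinct, since binary expansions are unique.
\end{proof}

Taking $k=\lfloor(n-1)/2\rfloor$ gives $m\le n+1$, and the number of distinct marginal contributions is
\begin{itemize}
\item in terms of $n$, at least $2^{\lfloor(n-1)/2\rfloor}$, which is at least $2^{\sqrt n}$ for every $n\ge7$;
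\item in terms of $m$, at least $2^{m/2-1}=\Omega(2^{m/2})$.
\end{itemize}
This proves Theorem~2 of~\cite{rasheed} in both parameters. The bids are integers of $O(n)$ bits, and no two scores tie.

\subsection{The Maximum for One Transaction}

A transaction can join $2^{n-1}$ coalitions, so it has at most $2^{n-1}$ distinct marginal contributions. A second construction attains this number.

\begin{theorem}
\label{thm:sharp}
Let $n\ge2$. Under each of (P1)--(P3), there is an instance of \mevgame\ with $n$ transactions in which one transaction has $2^{n-1}$ distinct marginal contributions. The instance has $2(n-1)$ single-minded searchers under (P2) and (P3), and $3(n-1)$ under (P1).
\end{theorem}

\begin{proof}
Let $\T=\{z,t_1,\dots,t_{n-1}\}$. For each $i\in[n-1]$, searcher $s_i$ bids for $\{t_i\}$ with score $2^{2n+i}$, and searcher $s_i'$ bids for $\{z,t_i\}$ with score $2^{n+i}$. For $I\subseteq[n-1]$, let $T_I=\{t_i:i\in I\}$. In both $T_I$ and $T_I\cup\{z\}$, the winners are the $s_i$ with $i\in I$.

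\emph{Rules (P2) and (P3).} In $T_I$ there are no conflicts, so $\nu(T_I)=0$. In $T_I\cup\{z\}$, the only winner conflicting with $s_i'$ is $s_i$, which therefore pays $2^{n+i}$. The marginal contribution of $z$ is $\sum_{i\in I}2^{n+i}$, and it determines $I$.

\emph{Rule (P1).} For each $i$, add a searcher $s_i''$ bidding $2^i$ for $\{t_i\}$. The winners are unchanged, and Observation~\ref{obs:spa} gives $\nu(T_I)=\sum_{i\in I}2^i<2^n$. In $T_I\cup\{z\}$, searcher $s_i''$ conflicts with both $s_i$ and $s_i'$ above it and is not eligible. Every payment is thus zero or the score of some $s_i'$, hence a multiple of $2^n$. The marginal contribution of $z$ is congruent to $-\sum_{i\in I}2^i$ modulo $2^n$, and again it determines $I$.
\end{proof}

Under (P3), the rule used in the calculations of~\cite{rasheed}, the count is $2^{m/2}$, which also covers their explicit count $2^{m/2}-1$.

\medskip
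\noindent\textbf{Many Values Need Not Mean Hardness.} Under (P2) or (P3), the game just constructed is $\nu(T)=\sum_{i:\,\{z,t_i\}\subseteq T}2^{n+i}$. This is the weighted graph game~\cite{deng} of a star. The Shapley value splits each edge weight equally between its two ends, so $\varphi_{t_i}=2^{n+i-1}$ and $\varphi_z=\sum_i 2^{n+i-1}$. Thus a Shapley value can be easy to compute even when all its marginal contributions differ. The counts above bound the running time of algorithms that list the distinct values. A bound for all algorithms needs a different argument.

\subsection{Computing the Shapley Value}

Rasheed et al.~\cite[Conjecture~1]{rasheed} conjecture that exact computation can require subexponential, rather than polynomial, time. We read this as a lower bound and confirm it conditionally. The Exponential Time Hypothesis (ETH) asserts that, for some $\delta>0$, no deterministic algorithm solves 3-SAT on $N$ variables in time $O(2^{\delta N})$.

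\begin{theorem}
\label{thm:hard}
Under each of (P1)--(P3), computing the exact Shapley value of a given transaction in \mevgame\ with single-minded searchers is \#P-hard under polynomial-time Turing reductions. This holds even if all bids equal $1$ and all bundles in an instance have the same size. Assuming ETH, no deterministic algorithm solves these instances in time $2^{o(n+m)}$.
\end{theorem}

The proof is in Appendix~\ref{app:hard}.

\section{Conclusion}

We showed that disjoint second-price auctions and one displacing bundle already give \mevgame\ exponentially many distinct marginal contributions. This proves the main theorem of~\cite{rasheed} with a stronger bound and under all three payment rules. We also found the exact maximum for one transaction and showed that exact Shapley values are \#P-hard to compute for single-minded searchers.

\medskip
\noindent\textbf{Future Work.} We have not determined the best exponent in terms of $m$. It would also be useful to know which bundle structures seen in practice allow exact Shapley values to be computed in polynomial time.

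\appendix

\section{Comparing the Payment Rules}
\label{app:rules}

The worked example of~\cite{rasheed} has the bids $(\{1,2\},10)$, $(\{3,4\},9)$ and $(\{2,4\},8)$, and its reported revenue is $16$. This is the revenue under (P3). Under (P1) and (P2) the revenue is $0$, because the loser conflicts with both winners.

The choice of rule also matters for the matrix instance of~\cite{rasheed}. There, all bundles have the same size, and two searchers conflict exactly when they belong to different families. In any coalition where some searcher is present, the winners are therefore the present members of the family of the top-ranked present searcher. Any searcher that conflicts with a lower winner also conflicts with the top one. So under (P1) or (P2) only the top winner can pay, and the revenue is zero or one of the $m$ bids. That instance then has at most $(m+1)^2$ distinct marginal contributions. Theorem~\ref{thm:main} shows that the statement of their theorem is nevertheless true under these two rules.

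\section{Proving Hardness of the Shapley Value}
\label{app:hard}

We use two known facts about graphs $G=(V,E)$. Counting independent sets is \#P-hard~\cite{provan}. Assuming ETH, the size of a largest independent set, or equivalently of a smallest vertex cover, cannot be computed deterministically in time $2^{o(|V|+|E|)}$~\cite{ipz,cygan}. Writing the Shapley value as an integral, as we do below, goes back to Owen~\cite{owen}.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $G=(V,E)$ have $N$ vertices, and let $a_j$ be the number of $j$-element subsets of $V$ that contain an edge. For each $r\in\{0,\dots,N\}$, form an instance with transactions $V\cup Z$, where $Z=\{z_0,\dots,z_r\}$ is disjoint from $V$. For each edge $\{u,v\}$, two searchers bid $1$ for $Z\cup\{u,v\}$.

All searchers conflict, all bundles have the same size, and searchers are present in pairs. Hence, if anyone is present, the first searcher is the only winner, the second is eligible under every rule, and the revenue is $1$. The marginal contribution of $z_0$ is therefore $1$ on the coalitions $U\cup\{z_1,\dots,z_r\}$ in which $U\subseteq V$ contains an edge, and $0$ on all others. By~\eqref{eq:shapley} and the Beta integral,
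\[
\varphi_{z_0}=\sum_{j=0}^N a_j\,\frac{(j+r)!\,(N-j)!}{(N+r+1)!}=\int_0^1 p^r f(p)\,dp,
\qquad\text{where}\quad f(p)=\sum_{j=0}^N a_j\,p^j(1-p)^{N-j}.
\]

As $r$ varies, we obtain $N+1$ linear equations in $a_0,\dots,a_N$. The system is nonsingular. Indeed, suppose a real vector $(a_j)$ makes all $N+1$ integrals vanish. Since $\deg f\le N$, we get $\int_0^1f^2=0$, so $f=0$. Dividing by $(1-p)^N$ gives $\sum_j a_jq^j=0$ for every $q=p/(1-p)>0$, so every $a_j$ is zero.

The coefficients are rationals of polynomial length. Gaussian elimination thus recovers the $a_j$ from the $N+1$ Shapley values in polynomial time. The graph has $\binom Nj-a_j$ independent sets of size $j$, so we learn both the number of independent sets and their largest size. The former gives \#P-hardness. The latter gives the bound under ETH, because every instance has $n+m\le 2N+1+2|E|$.
\end{proof}

\end{document}
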